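\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\DKL}{D_{\mathrm{KL}}}

\title{Particle-based Variational Inference with Neural Networks:\\ An Exponential Separation from Fixed Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Particle-based variational inference (VI) moves samples along a velocity field chosen from a function class. Stein variational gradient descent (SVGD) uses a kernel class. Preconditioned functional gradient flow (PFG) uses a neural network, with the aim of avoiding the curse of dimensionality. We prove that the gap between the two can be exponential when both start from the standard Gaussian. For every smooth kernel with polynomially bounded values and derivatives, there is a smooth log-Sobolev target on $\RR^d$ on which infinite-particle SVGD, with step sizes that ensure descent, makes no appreciable progress in KL divergence for $e^{\Omega(d)}$ steps. For strongly log-concave targets with condition number $3$, the bound is $e^{\Omega(\sqrt d)}$. On the same targets, PFG with a two-layer network, finitely many particles and Euler steps reaches KL divergence $\epsilon$ in $\mathrm{poly}(d,1/\epsilon)$ operations, using one Hessian eigendecomposition to select its first layer. No approximation assumption is needed. If the inner problem is solved nearly optimally, the polynomial bounds on steps and particles extend to weakly coupled targets without product structure. Finally, the training method matters. With exact expectations and stable step sizes, gradient descent on a smooth network of polynomial size, initialized independently of the target and with zero output, is also exponentially slow.
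\end{abstract}

\section{Introduction}

Particle-based variational inference (VI) approximates a density $p_*\propto e^{-U}$ on $\RR^d$ by moving a set of samples deterministically. If the samples have law $p$ and move with velocity $f$, the Kullback--Leibler (KL) divergence to $p_*$ falls at the rate
\begin{equation}\label{eq:stein}
S_p(f)=\EE_p\big[\nabla\cdot f-f^\top\nabla U\big].
\end{equation}
This quantity can be estimated from the particles. \citet{dong} proposed to select the velocity by
\begin{equation}\label{eq:update}
g=\arg\min_{f\in\cF}\big[-S_p(f)+Q(f)\big],
\end{equation}
for a function class $\cF$ and a regularizer $Q$. When $\cF$ is a reproducing kernel Hilbert space (RKHS) and $Q$ is half its squared norm, Eq.~\eqref{eq:update} is Stein variational gradient descent (SVGD) \citep{liu}. When $\cF$ is a neural network and $Q$ is a weighted $L^2(p)$ penalty, it is their preconditioned functional gradient flow (PFG).

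The main argument for networks is that kernels suffer from the curse of dimensionality. Two obstacles stand between this argument and a theorem. First, the convergence proof for PFG assumes that the network approximates $\nabla\ln(p_*/p)$ at every law $p$ that the algorithm visits. Those laws depend on the algorithm's own past errors. Second, lower bounds for kernel regression do not apply to SVGD. SVGD composes many kernel steps, so its output is a deep residual network. Composition can in fact remove a superpolynomial gap in expressive power \citep{dogariu}. The strongest algorithmic separation we know, also due to \citet{dogariu}, shows that Gaussian and Mat\'ern kernels need $\Omega(d)$ steps.

We address both obstacles. For networks, we compare the fitted velocity with the velocity of the exact Langevin flow, which depends only on the target. For kernels, we study the landscape of the KL divergence and show that a descent method cannot leave the neighborhood of its starting point.

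\medskip\noindent\textbf{Contributions.} All methods start from $\mathcal N(0,I)$.
(1) For every fixed smooth kernel with polynomial bounds, infinite-particle descent methods need time $e^{\Omega(d)}$ on a family of smooth log-Sobolev targets. They need time $e^{\Omega(\sqrt d)}$ on a family with condition number $3$ (Theorem~\ref{thm:kernel}).
(2) PFG with two-layer networks needs only polynomially many neurons, particles and Euler steps when its inner problem is solved nearly optimally. This holds for targets with hidden independent components and for weakly coupled network potentials (Theorem~\ref{thm:nn}).
(3) For analytic independent components, which include both hard families, one Hessian eigendecomposition makes the whole algorithm run in polynomially many operations (Theorem~\ref{thm:time}).
(4) Plain gradient training from a target-independent network with zero output does not achieve this. With stable step sizes it stalls for exponentially many steps in the infinite-particle limit, and for a power of $n$ steps with $n$ particles (Theorem~\ref{thm:gd}).

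\section{Analysis}

\noindent\textbf{Notations.} We write $\gamma=\mathcal N(0,I)$ and $U(x)=\frac12\|x\|^2+G(x)$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a multilinear map. HS stands for Hilbert--Schmidt. The letter $C$ denotes universal constants. Given displacement fields $f_0,f_1,\dots$, set
\[
X_0(z)=z,\qquad X_{t+1}(z)=X_t(z)+f_t(X_t(z)).
\]
Let $p_t$ be the image of $\gamma$ under $X_t$, and let $\DKL(t)=\KL(p_t\|p_*)$. A run with $n$ particles draws $z^1,\dots,z^n$ independently from $\gamma$, once, and computes $f_t$ from the points $x_t^i=X_t(z^i)$. In that case $p_t$ is the law of a fresh sample passed through the learned map. The case $n=\infty$ means that all averages are exact expectations under $p_t$.

Our lower bounds use one family of targets.

\begin{example}\label{ex}
Let $0<a\le1$ and $1\le k\le d$, let $q_1,\dots,q_d$ be an orthonormal frame, and set
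\begin{equation}\label{eq:hard}
G(x)=a\sum_{j=1}^d\cos\big(\sqrt k\,q_j^\top x\big).
\end{equation}
Then $p_*$ satisfies the log-Sobolev inequality with constant $e^{-2}$, and
\[
(1-ak)I\preceq\nabla^2U\preceq(1+ak)I,\qquad \DKL(0)\ge a^2d/25 .
\]
The matrices $\EE_\gamma\nabla^2U$ and $\EE_\gamma\nabla U\nabla U^\top$ are multiples of $I$ that do not depend on the frame. These facts are checked in Appendix~\ref{app:ex}.
\end{example}

\subsection{Kernel function classes}

We allow matrix-valued kernels, and any rule for choosing the steps that satisfies a descent condition.

\medskip\noindent[$\mathbf{A_1}$] (Fixed kernel) $\cH$ is a separable Hilbert space of $C^2$ vector fields on $\RR^d$, chosen independently of the frame. For some $B\ge1$, $\sup_x\|\nabla^jf(x)\|\le B\|f\|_\cH$ for $j=0,1,2$.

\medskip\noindent[$\mathbf{A_2}$] (Descent) The fields $f_t\in\cH$ satisfy, for some numbers $\tau_t>0$,
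\[
\min\big\{S_{p_t}(f_t),\ \DKL(t)-\DKL(t+1)\big\}\ \ge\ \|f_t\|_\cH^2/\tau_t .
\]

The sum of the $\tau_t$ plays the role of elapsed time. The fields $f_t$ may depend on the target in any way.

\begin{proposition}\label{prop:descent}
Assume $[\mathbf{A_1}]$, let the target be as in Example~\ref{ex}, and let $n=\infty$.
\begin{enumerate}
\item[(a)] SVGD with step sizes $\eta_t\le1/(12dB^2)$ satisfies $[\mathbf{A_2}]$ with $\tau_t=2\eta_t$.
\item[(b)] Let $g_t$ solve Eq.~\eqref{eq:update} over $\cH$, for any regularizer with $Q_t(0)=0$ and $Q_t(f)\ge\frac\lambda2\|f\|_\cH^2$, where $\lambda>0$. Suppose $f_t=\eta_tg_t$ passes the Armijo test $\DKL(t+1)\le\DKL(t)-\frac12S_{p_t}(f_t)$. Then $[\mathbf{A_2}]$ holds with $\tau_t=4\eta_t/\lambda$.
\end{enumerate}
\end{proposition}

Part (b) includes ridge-regularized SVGD and kernel PFG with a ridge term and an arbitrary preconditioner.

\begin{theorem}\label{thm:kernel}
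Assume $[\mathbf{A_1}]$ with $18d^3B^3\le e^{k/48}$, and draw the frame in Example~\ref{ex} uniformly at random. With probability at least $1-e^{-k/8}$, every sequence that satisfies $[\mathbf{A_2}]$ with $\sum_{t<T}\tau_t\le e^{k/48}$ obeys
\[
\DKL(T)\ge\DKL(0)-e^{-k/6}\qquad\text{and}\qquad \KL(p_T\|\gamma)\le e^{-k/6}.
\]
\end{theorem}

A small initial gradient would not suffice for this result, since an unstable direction could amplify a signal of size $e^{-k}$ in time of order $k$. The proof shows that $G$ is invisible to \emph{second} order along every composition of kernel steps. The rest of the objective is $\KL(\cdot\|\gamma)$, which is minimal at the start. Any real progress is therefore cubic in the length of the path, whereas $[\mathbf{A_2}]$ requires progress that is quadratic in that length.

\medskip\noindent\textbf{Remark.} Theorem~\ref{thm:kernel} tolerates considerable tuning. If $J$ kernels satisfy $[\mathbf{A_1}]$, their sum satisfies it with constant $\sqrt JB$, and its norm is at most each of theirs. So a method may switch among $e^{ck}$ kernels, for a small $c>0$, with full knowledge of the target. For Gaussian kernels with bandwidths $h\le h'\le(1+1/d)h$, comparing spectral densities gives $\|f\|_h^2\le e\|f\|_{h'}^2$. A grid of $O(d\ln d)$ kernels thus covers every adaptive bandwidth rule with values in $[1/d,d]$.

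\subsection{Convergence analysis for neural networks}

We use two-layer networks with cosine activation,
\begin{equation}\label{eq:class}
\cF=\Big\{x\mapsto\sum_{l=1}^m u_l\cos(w_l^\top x+b_l)\ :\ u_l,w_l\in\RR^d,\ \sum_l\|u_l\|\le R,\ \|w_l\|\le\Omega,\ b_l\in[0,2\pi]\Big\},
\end{equation}
and the PFG loss with identity preconditioner,
\begin{equation}\label{eq:loss}
\hat L_t(f)=\frac1n\sum_{i=1}^n\Big[\frac12\|f\|^2+f^\top\nabla U-\nabla\cdot f\Big](x_t^i).
\end{equation}
We write $L_t$ for the same loss averaged over $p_t$. The only assumption concerns the target.

\medskip\noindent[$\mathbf{A_3}$] (Structured target) For some $L\ge1$, one of the following holds.
\begin{enumerate}
\item[(i)] \emph{Independent components.} $G(x)=\sum_{j=1}^d\phi_j(q_j^\top x)$ for an unknown orthonormal frame. Each $\phi_j$ is smooth with bounded derivatives of all orders, $|\phi_j|\le1$, and $|\phi_j^{(l)}|\le L$ for $1\le l\le4$.
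\item[(ii)] \emph{Weakly coupled network.} $G(x)=\sum_{j=1}^{m_*}c_j\cos(w_j^\top x+b_j)$ with any width $m_*$ and unknown weights, where $c_j>0$, $\sum_jc_j\le L$, $\|w_j\|\le L$, and $\max_i\sum_jc_j|w_i^\top w_j|\le1/50$.
\end{enumerate}
Case (i) need not be log-concave, and it contains Example~\ref{ex} with $L=d^2$. Case (ii) need not be a product in any coordinates.

Let $\rho_s$ be the law at time $s$ of the Langevin diffusion for $p_*$ started from $\gamma$. Write $\rho_s=\gamma e^{h_s-G}$, and let $v_s=-\nabla h_s=\nabla\ln(p_*/\rho_s)$ be its velocity. The next result says that $v_s$ is a two-layer network of polynomial norm at all times.

\begin{proposition}\label{prop:reg}
Under $[\mathbf{A_3}]$, the following hold for all $s\ge0$ with $K=(2dL)^C$.
\begin{enumerate}
\item[(a)] The derivatives of $G$ and $h_s$ of orders $1$ to $4$ are bounded by $K$.
\item[(b)] $\ln\int\rho_s^2/p_*\le Ke^{-s/4}$.
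\item[(c)] For each $r\ge1$ there is a positive measure $\mu$ on triples $(u,w,b)$, with $\|u\|\le1$ and $b\in[0,2\pi]$, such that
\[
v_s(x)=\int u\cos(w^\top x+b)\,d\mu\quad\text{for }\|x\|\le r,\qquad \int(1+\|w\|^2)\,d\mu\le K\sqrt r .
\]
In case (i), $\mu$ is carried by triples with $u=q_j$ and $w\in\RR q_j$, where $\phi_j$ is not constant.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:nn}
Assume $[\mathbf{A_3}]$ and let $\epsilon\in(0,1)$. There are parameters $m,R,\Omega,T,1/\eta,1/\zeta,n_0$, determined by $(d,L,\epsilon)$ and bounded by $(2dL/\epsilon)^C$, with the following property. Let $n_0\le n\le\infty$ and $f_t=\eta g_t$, where $g_t\in\cF$ satisfies $\hat L_t(g_t)\le\inf_\cF\hat L_t+\zeta$. Then, with probability at least $0.99$,
\[
\DKL(t)\le Ke^{-\eta t/4}+\epsilon/2\quad\text{for all }t\le T,\qquad\text{and}\qquad\DKL(T)\le\epsilon .
\]
\end{theorem}

The proof rests on the one-step identity
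\begin{equation}\label{eq:key}
\KL(p_{t+1}\|\rho_{\eta(t+1)})-\KL(p_t\|\rho_{\eta t})
=\eta\Big[L_t(g_t)-L_t(v_{\eta t})-\tfrac12\EE_{p_t}\|g_t-v_{\eta t}\|^2\Big]+O(\eta^2).
\end{equation}
The network only has to achieve a loss as small as that of $v_{\eta t}$. It never has to approximate the score of $p_t$. Errors add up over time and are not amplified.

\section{Training the Network}

\subsection{Algorithm}

Theorem~\ref{thm:nn} takes the minimization in Eq.~\eqref{eq:update} as given. For independent components it can be replaced by a convex problem, because the Hessian at a single particle reveals the useful first-layer directions. The \emph{averaged} Hessian does not, by Example~\ref{ex}.

\begin{algorithm}[ht]
\caption{PFG with a Hessian-selected first layer}\label{alg}
\textbf{Input:} potential $U$; parameters $n,T,\eta,m,R,\Omega$; grid size $\iota$.
\begin{enumerate}
\item Draw $x_0^1,\dots,x_0^n$ from $\gamma$. Compute an orthonormal eigenbasis $e_1,\dots,e_d$ of $\nabla^2U(x_0^1)$.
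\item Form the neurons $\pm R\,e_j\cos(\sigma e_j^\top x+b)$ with $j\le d$, $\sigma\in\iota\mathbb Z\cap[-\Omega,\Omega]$ and $b\in\iota\mathbb Z\cap[0,2\pi]$.
\item For $t=0,\dots,T-1$: starting from $0$, take $m$ Frank--Wolfe steps on $\hat L_t$ over the convex hull of these neurons. Call the result $g_t$, and set $x_{t+1}^i=x_t^i+\eta g_t(x_t^i)$.
\end{enumerate}
\textbf{Return:} the particles and the map $X_T$.
\end{algorithm}

\begin{theorem}\label{thm:time}
Assume case (i) of $[\mathbf{A_3}]$ with real-analytic $\phi_j$. With the parameters of Theorem~\ref{thm:nn}, $n=n_0$ and a suitable $\iota\ge(2dL/\epsilon)^{-C}$, Algorithm~\ref{alg} satisfies the conclusion of that theorem. It uses one Hessian evaluation, one exact eigendecomposition, and $(2dL/\epsilon)^C$ gradient evaluations and arithmetic or trigonometric operations.
\end{theorem}

\subsection{Comparison with SVGD}

The separation follows by combining Example~\ref{ex}, Proposition~\ref{prop:descent}, and Theorems~\ref{thm:kernel} and~\ref{thm:time}.

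\begin{corollary}\label{cor}
On every target in Example~\ref{ex}, Algorithm~\ref{alg} reaches $\DKL\le\epsilon$ with probability $0.99$ in $\mathrm{poly}(d,1/\epsilon)$ operations. Now fix any kernel that satisfies $[\mathbf{A_1}]$ with $B$ bounded by a fixed polynomial in $d$. Run infinite-particle SVGD with step sizes at most $1/(12dB^2)$. For large $d$ and all but a fraction $e^{-k/8}$ of the frames:
\begin{enumerate}
\item[(a)] if $k=d$ and $a=1$, then $\DKL(T)\ge d/26$ for all $T\le e^{d/48}$;
\item[(b)] if $k=\sqrt{d/200}$ and $a=1/(2k)$, so that $\frac12I\preceq\nabla^2U\preceq\frac32I$, then $\DKL(T)\ge1$ for all $T\le e^{\sqrt d/700}$.
\end{enumerate}
\end{corollary}

The advantage of the network is that its features are chosen after the target is seen. Once chosen, they define a kernel adapted to that target, and Theorem~\ref{thm:kernel} does not apply to such a kernel.

\subsection{Limitations of gradient training}

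\citet{dong} train the network by a few warm-started gradient steps between particle updates. We show that this procedure does not find the features. Let $\theta$ be the displacement of the weights from their initial values, and let
\[
\hat L_t(\theta)=\frac1n\sum_{i=1}^n\Big[\frac12f_\theta^\top Hf_\theta+f_\theta^\top\nabla U-\nabla\cdot f_\theta\Big](x_t^i)+\frac\lambda2\|\theta\|^2 .
\]
Start with $\theta_0=0$. Round $t$ takes $T'$ gradient steps of size $\eta'$ on $\hat L_t$, leading from $\theta_t$ to $\theta_{t+1}$. It then moves the particles by $\eta f_{\theta_{t+1}}$.

\medskip\noindent[$\mathbf{A_4}$] (Smooth parametric class) The parameter $\theta$ lies in a separable Hilbert space. The map $(\theta,x)\mapsto f_\theta(x)$ is $C^4$ and is independent of the frame and the particles. For some $B\ge1$ and all $\|\theta\|\le1$, we have $\|f_\theta(x)\|\le B\|\theta\|$, and the derivatives in $(\theta,x)$ of orders $1$ to $4$ have HS norm at most $B(1+\|x\|)^4$. Also $0\le\lambda\le1$ and $0\preceq H\preceq BI$. The matrix $H$ is fixed during the run and may depend on the target.

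\medskip
A feed-forward network with sigmoid, tanh or cosine activations satisfies $[\mathbf{A_4}]$ if its output layer starts at zero. At fixed depth, $B$ is polynomial in its size and initial weights. Finite-particle SVGD with a smooth kernel whose derivatives are bounded is the case $f_\theta=\theta$, $H=0$, $\lambda=\eta'=T'=1$.

Put $\Psi(x)=\partial_\theta f_\theta(x)|_{\theta=0}$ and $\cT f=\nabla\cdot f-x^\top f$. Define positive semidefinite operators by
\[
A=\lambda I+\EE_\gamma\Psi^*H\Psi,\qquad \langle\theta,M\theta'\rangle=\EE_\gamma\big[\cT(\Psi\theta)\,\cT(\Psi\theta')\big].
\]

\begin{theorem}\label{thm:gd}
Assume $[\mathbf{A_4}]$ and the stability conditions $\eta,\eta'\le1$, $\eta'\|A\|\le1$ and $\eta\eta'T'\|M\|\le1$. Draw the frame in Example~\ref{ex} uniformly at random. Suppose that $\Theta=\min\{e^{k/4},\sqrt n\}$ is at least $(2dB)^C$. Then, with probability at least $1-2\Theta^{-1/2}$, whenever $TT'\le\Theta^{1/40}$,
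\[
\sup_z\|X_T(z)-z\|\le\Theta^{-1/4}/d\qquad\text{and}\qquad\DKL(T)\ge\DKL(0)-\Theta^{-1/4}.
\]
\end{theorem}

For $n=\infty$, Theorems~\ref{thm:nn} and~\ref{thm:gd} give an exponential gap between minimizing the PFG loss and running gradient descent on it.

\section{Related Works}

\noindent\textbf{Theory of SVGD.} Convergence in kernel Stein discrepancy is known with infinitely many particles \citep{korba} and with finitely many \citep{banerjee}. \citet{he} treat the ridge-regularized method. These results are consistent with Theorem~\ref{thm:kernel}, since the discrepancy in Example~\ref{ex} is exponentially small from the start. \citet{duncan} identify obstructions to linear convergence, and \citet{chizat} prove polynomial local rates. \citet{ba} analyze variance collapse when the dimension is comparable to the number of particles. The obstruction here persists with infinitely many particles.

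\medskip\noindent\textbf{Neural Velocity Fields.} Networks are used in particle-based VI by \citet{langosco}, \citet{dong} and \citet{cheng}. The guarantees in the last two papers assume that the velocity is accurate at the law of the iterates. The closest work is \citet{dogariu}. They compare transport costs in Barron and RKHS geometry, and give the $\Omega(d)$ lower bound mentioned in the introduction. Theorem~\ref{thm:kernel} is exponential and holds for all kernels in $[\mathbf{A_1}]$. Differentiating the KL divergence to the Fokker--Planck solution is an idea of \citet{boffi}, who bound the derivative by the score error at the current law. Eq.~\eqref{eq:key} bounds it by the excess loss over a fixed competitor.

\medskip\noindent\textbf{Kernels and Networks in Regression.} Separations based on nearly orthogonal ridge functions go back to \citet{barron}; see also \citet{bach} and \citet{yehudai}. \citet{shamir} showed that high-frequency periodic targets make gradients uninformative, and deduced lower bounds for methods with inexact gradients. Lemma~\ref{lem:decor} is an estimate of the same kind. Theorems~\ref{thm:kernel} and~\ref{thm:gd} allow exact gradients and a data distribution that moves. We also use Maurey's sampling argument as in \citet{barron}, and the recovery of ridge directions from Hessians \citep{fornasier}. The fixed-point argument for case (ii) of Proposition~\ref{prop:reg} is modeled on the Hamilton--Jacobi approach to cluster expansions \citep{brydges}.

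\section{Conclusion}

The choice of function class can change the cost of particle-based VI from exponential to polynomial. This happens even for well-conditioned log-concave targets, where the lower bound is $e^{\Omega(\sqrt d)}$. The gain requires features adapted to the target, and gradient training alone may fail to find them.

Several questions remain. Our lower bounds concern runs started at $\gamma$. With polynomially many particles, Theorem~\ref{thm:gd} gives only a polynomial bound on the number of steps. Velocity fields that contain $\nabla\ln p_*$ itself, such as the optional base shift of \citet{dong}, are outside $[\mathbf{A_1}]$ and $[\mathbf{A_4}]$. We also give no efficient inner solver for case (ii) of $[\mathbf{A_3}]$.

\appendix
\section{Proofs}

Let $\cP_s$ be the Langevin semigroup, with generator $\Delta-\nabla U\cdot\nabla$. We use the following facts from \citet{bgl}.
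\begin{itemize}
\item If $|\phi|\le1$, the law proportional to $e^{-y^2/2-\phi(y)}$ satisfies the log-Sobolev and Poincar\'e inequalities with constant $e^{-2}$. So do products of such laws.
\item A Poincar\'e inequality with constant $\mu$ makes the $\chi^2$ divergence decay as $e^{-2\mu s}$ along the diffusion.
\item If $\nabla^2U\succeq\mu I$ with $\mu>0$, then $\|\nabla\cP_sF\|\le e^{-\mu s}\cP_s\|\nabla F\|$ and $\ln\EE_{p_*}e^F\le\EE_{p_*}F+\mathrm{Lip}(F)^2/(2\mu)$.
\end{itemize}

\subsection{Discussion of Example \ref{ex}}\label{app:ex}

In the coordinates of the frame, $p_*$ is a product of identical even densities. This gives the log-Sobolev constant, the Hessian bounds, and the claim about the two matrices.

For a standard normal $Z$, let $Y=a\cos(\sqrt kZ)-a\EE\cos(\sqrt kZ)$. Then $\DKL(0)=d\ln\EE e^{-Y}$. We have $|Y|\le2$ and $\EE Y^2=\frac12a^2(1-e^{-k})^2\ge0.19a^2$. Since $e^{-y}\ge1-y+y^2/4$ for $y\le2$,
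\[
\DKL(0)\ge d\ln(1+0.047a^2)\ge a^2d/25 .
\]

We record two further facts. Since $a\le1$ and $k\le d$,
\begin{equation}\label{eq:Gbounds}
|G|\le d,\qquad\|\nabla G\|\le d,\qquad\|\nabla^2G\|\le d,\qquad\|\nabla^3G\|\le d^{3/2}.
\end{equation}
Since $p_*\propto\gamma e^{-G}$,
\begin{equation}\label{eq:split}
\DKL(t)=\DKL(0)+\KL(p_t\|\gamma)+\EE_{p_t}G-\EE_\gamma G .
\end{equation}

\subsection{Proof of Proposition \ref{prop:descent}}

\begin{proof}
(a) SVGD takes $f_t=\eta_tg_t$, where $g_t$ represents the functional $S_{p_t}$ in $\cH$. Hence $S_{p_t}(f_t)=\|f_t\|_\cH^2/\eta_t$.

Suppose inductively that $\DKL(t)\le\DKL(0)$. Then $\KL(p_t\|\gamma)\le2d$ by Eq.~\eqref{eq:split}. The Donsker--Varadhan inequality with test function $\|x\|^2/4$ gives $\EE_{p_t}\|x\|^2\le10d$. Therefore $\|g_t\|_\cH\le B(2d+\sqrt{10d})\le6dB$, and $\|\nabla f_t\|\le1/2$. So the step is a diffeomorphism, and
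\[
\DKL(t+1)-\DKL(t)=\EE_{p_t}\big[U(x+f_t)-U(x)-\ln\det(I+\nabla f_t)\big]\le-S_{p_t}(f_t)+2dB^2\|f_t\|_\cH^2 .
\]
Here we used $\|\nabla^2U\|\le2d$ and
\begin{equation}\label{eq:logdet}
|\ln\det(I+Z)-\operatorname{tr}Z|\le d\|Z\|^2\qquad\text{for matrices with }\|Z\|\le1/2 .
\end{equation}
Since $2dB^2\le1/(2\eta_t)$, the claim follows and the induction continues.

(b) Comparing $g_t$ with $0$ gives $S_{p_t}(g_t)\ge\frac\lambda2\|g_t\|_\cH^2$. Thus $S_{p_t}(f_t)\ge\frac{\lambda}{2\eta_t}\|f_t\|_\cH^2$, and the Armijo test gives $[\mathbf{A_2}]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:kernel}}

\begin{lemma}\label{lem:decor}
Let $\mathcal K$ be a separable Hilbert space and let $l\in\{1,2\}$. Let $F:\RR^d\to(\RR^d)^{\otimes l}\otimes\mathcal K$ be square integrable under $\gamma$ and independent of the frame. For $G$ in Eq.~\eqref{eq:hard} with a uniformly random frame,
\[
\EE_{\mathrm{frame}}\big\|\EE_\gamma\langle\nabla^lG,F\rangle\big\|_{\mathcal K}\le d^2e^{-k/4}\big(\EE_\gamma\|F\|_{\mathrm{HS}}^2\big)^{1/2},
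\]
where the bracket contracts the $l$ factors $\RR^d$.
\end{lemma}

\begin{proof}
Let $q,q'$ be independent and uniform on the unit sphere. For a function $\varphi$ on the sphere,
\[
\EE_{z\sim\gamma}\big|\EE_q\varphi(q)e^{-i\sqrt kq^\top z}\big|^2=\EE_{q,q'}\varphi(q)\overline{\varphi(q')}e^{-k(1-q^\top q')}\le e^{-k+k^2/(2d)}\,\EE|\varphi|^2\le e^{-k/2}\,\EE|\varphi|^2 .
\]
We used $2|\varphi(q)\varphi(q')|\le|\varphi(q)|^2+|\varphi(q')|^2$, the bound $\EE_{q'}e^{kq^\top q'}\le e^{k^2/(2d)}$, and $k\le d$. The adjoint operator has the same norm. Applying it to each coordinate of $F$ gives
\[
\EE_q\big\|\EE_\gamma[F(z)e^{i\sqrt kq^\top z}]\big\|_{\mathrm{HS}}^2\le e^{-k/2}\,\EE_\gamma\|F\|_{\mathrm{HS}}^2 .
\]
Now $\nabla^lG$ is a sum of $d$ terms, each equal to $-ak^{l/2}q_j^{\otimes l}$ times the sine or cosine of $\sqrt kq_j^\top z$. Each $q_j$ is uniform on the sphere, $ak^{l/2}\le d$, and contraction with $q_j^{\otimes l}$ does not increase the HS norm.
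\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Put $K=6d^3B^3$ and $\varepsilon=e^{-k/8}$.

\emph{Step 1: three small forms.} Define forms on $\cH$ by
\[
\Lambda_1(f)=\EE_\gamma\nabla G^\top f,\qquad\Lambda_2(f,g)=\EE_\gamma\nabla G^\top(\nabla f)g,\qquad\Lambda_3(f,g)=\EE_\gamma f^\top\nabla^2G\,g .
\]
The map $f\mapsto f(z)$ has rank at most $d$ and norm at most $B$, so its HS norm is at most $\sqrt dB$. Hence $(f,g)\mapsto f(z)\otimes g(z)$ has HS norm at most $dB^2$. Each of the $d$ coordinates of $(f,g)\mapsto\nabla f(z)g(z)$ is a bilinear form of rank at most $d$ and norm at most $B^2$. So this map also has HS norm at most $dB^2$.

By Lemma~\ref{lem:decor}, the sum of the norms of the three forms has mean at most $3d^3B^2e^{-k/4}$. By Markov's inequality, with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:forms}
\|\Lambda_1\|+\|\Lambda_2\|+\|\Lambda_3\|\le K\varepsilon .
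\end{equation}
Fix such a frame. The rest of the proof is deterministic.

\emph{Step 2: expansion along any path.} Let $f_0,\dots,f_{t-1}\in\cH$ be arbitrary. Write
\[
\ell=\ell_t=\sum_{s<t}\|f_s\|_\cH,\qquad F_s=\sum_{j<s}f_j,\qquad u_s=X_s(z)-z=\sum_{j<s}f_j(z+u_j).
\]
By $[\mathbf{A_1}]$, for $s\le t$ we have $\|u_s\|\le B\ell$, $\|F_s(z)\|\le B\ell$ and $\|u_s-F_s(z)\|\le B^2\ell^2$. Expanding each $f_s$ around $z$ then gives
\[
\Big\|u_t-F_t(z)-\sum_{s<t}\nabla f_s(z)F_s(z)\Big\|\le\tfrac32B^3\ell^3 .
\]
Expand $G(z+u_t)$ to second order, insert these estimates, and use Eq.~\eqref{eq:Gbounds}:
\[
\Big|\EE_{p_t}G-\EE_\gamma G-\Lambda_1(F_t)-\sum_{s<t}\Lambda_2(f_s,F_s)-\tfrac12\Lambda_3(F_t,F_t)\Big|\le\Big(\tfrac32d+d+\tfrac16d^{3/2}\Big)B^3\ell^3\le K\ell^3 .
\]
Together with Eq.~\eqref{eq:forms}, this yields
\begin{equation}\label{eq:plateau}
|\EE_{p_t}G-\EE_\gamma G|\le K\ell_t\,(\varepsilon+\varepsilon\ell_t+\ell_t^2).
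\end{equation}

Next let $\|f\|_\cH\le1$. Gaussian integration by parts gives $S_\gamma(f)=-\Lambda_1(f)$. The integrand of Eq.~\eqref{eq:stein} changes by at most $B(3d+1+\|z\|)\|u_t\|$ between $z$ and $z+u_t$. Hence
\begin{equation}\label{eq:ksd}
|S_{p_t}(f)|\le K(\varepsilon+\ell_t)\|f\|_\cH\qquad\text{for all }f\in\cH .
\end{equation}

\emph{Step 3: a descent path stays short.} Let $r=e^{k/24}/3$, so that $r^3\varepsilon=1/27$. The hypotheses give $1\le K\le r$ and $\sum_{t<T}\tau_t\le r/K$. We claim that $\ell_t\le2r\varepsilon$ for all $t\le T$. This is clear for $t=0$. Suppose it holds for some $t<T$.

The first condition in $[\mathbf{A_2}]$ and Eq.~\eqref{eq:ksd} give $\|f_t\|_\cH\le r(\varepsilon+2r\varepsilon)$. So $\ell:=\ell_{t+1}\le5r^2\varepsilon$. The second condition, Cauchy--Schwarz, and Eqs.~\eqref{eq:split} and~\eqref{eq:plateau} give
\[
\ell^2\le\frac rK\sum_{s\le t}\frac{\|f_s\|_\cH^2}{\tau_s}\le\frac rK\big(\DKL(0)-\DKL(t+1)\big)\le r\ell\,(\varepsilon+\varepsilon\ell+\ell^2).
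\]
Thus $\ell\le r\varepsilon+(r\varepsilon+r\ell)\ell$. Since $r\varepsilon+r\ell\le6r^3\varepsilon<1/2$, we obtain $\ell\le2r\varepsilon$. This proves the claim.

Finally, $\varepsilon\ell_T+\ell_T^2\le6r^2\varepsilon^2\le\varepsilon$. Eqs.~\eqref{eq:split} and~\eqref{eq:plateau} give
\[
\big(\DKL(0)-\DKL(T)\big)+\KL(p_T\|\gamma)\le4Kr\varepsilon^2\le4r^2\varepsilon^2\le e^{-k/6}.
\]
Both terms on the left are nonnegative.
\end{proof}

\subsection{Proof of Proposition \ref{prop:reg}}

\begin{proof}
By reversibility, $e^{h_s}=\cP_se^G$. Hence $h_0=G$ and
\begin{equation}\label{eq:hj}
\partial_sh=\Delta h-\nabla U\cdot\nabla h+\|\nabla h\|^2 .
\end{equation}
Let $\cO_s$ be the Ornstein--Uhlenbeck semigroup, with generator $\Delta-x\cdot\nabla$.

\emph{Case (i).} The coordinates in the frame evolve independently. So $h_s(x)=\sum_j\ln y_{j,s}(q_j^\top x)$, where $y=y_j$ solves
\[
\partial_sy=y''-xy'-\phi'y',\qquad y_0=e^\phi,\qquad\phi=\phi_j .
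\]
Since the semigroup is Markov, $e^{-1}\le y\le e$.

Fix a finite horizon, and let $Y_l$ be the supremum of $|y_s^{(l)}|$ up to that horizon. It is finite, because the drift and the initial function have bounded derivatives of all orders. Mehler's formula gives $\|(\cO_sF)^{(l)}\|_\infty\le\min\{\|F^{(l)}\|_\infty,\ s^{-1/2}\|F^{(l-1)}\|_\infty\}$. Apply Duhamel's formula
\[
y_s=\cO_{s_0}y_{s-s_0}-\int_0^{s_0}\cO_\sigma(\phi'y'_{s-\sigma})\,d\sigma,\qquad s_0=\min\{s,1/(16L^2)\}.
\]
For $1\le l\le4$, the $l$-th derivative of the first term is at most $CL^l+4LY_{l-1}$. That of the integral is at most $\frac1{2L}\sup|(\phi'y')^{(l-1)}|\le\frac12Y_l+C\max_{i<l}Y_i$. Absorbing $\frac12Y_l$ and using induction gives $Y_l\le CL^l$, independently of the horizon. This proves (a).

Each coordinate has initial $\chi^2$ divergence at most $e^2$. Therefore
\[
\ln\int\rho_s^2/p_*\le de^2\exp(-2s/e^2)\le de^2e^{-s/4},
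\]
which is (b).

For (c), write $v_s(x)=\sum_jq_j\psi_j(q_j^\top x)$ with $\psi_j=-y_j'/y_j$. If $\phi_j$ is constant, then $\psi_j=0$. Multiply $\psi_j$ by a smooth cutoff that equals $1$ on $[-r,r]$ and vanishes outside $[-2r,2r]$. The product $\tilde\psi_j$ has $H^3(\RR)$ norm at most $CL^C\sqrt r$. By Cauchy--Schwarz and Plancherel's theorem, its Fourier transform $\hat\psi_j$ satisfies $\int(1+\sigma^2)|\hat\psi_j(\sigma)|\,d\sigma\le CL^C\sqrt r$. Fourier inversion and summation over $j$ give (c).

\emph{Case (ii).} Put $\beta=1/50$. Let $W$ be the matrix with columns $w_j$, and let $\Gamma=W^\top W$. For a finite complex measure $\nu$ on $\RR^{m_*}$, define
\[
h_\nu(x)=\int e^{i(W\alpha)^\top x}\,d\nu(\alpha).
\]
Then $G=h_{\nu^G}$, where $\nu^G$ has mass $\frac12c_je^{\pm ib_j}$ at plus or minus the $j$-th unit vector.

Two operations lift to measures. The semigroup $\cO_s$ multiplies the mass at $\alpha$ by $\exp(-\frac12(1-e^{-2s})\|W\alpha\|^2)\le1$ and moves it to $e^{-s}\alpha$. Also $\nabla h_\nu\cdot\nabla h_{\nu'}=h_{\cB(\nu,\nu')}$, where $\cB(\nu,\nu')$ is the image of $-(\alpha^\top\Gamma\alpha')\,d\nu(\alpha)\,d\nu'(\alpha')$ under addition. We solve the lifted form of Eq.~\eqref{eq:hj},
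\begin{equation}\label{eq:fixed}
\nu_s=\cO_s\nu^G+\int_0^s\cO_{s-\sigma}\,\cB(\nu_\sigma,\nu_\sigma-\nu^G)\,d\sigma .
\end{equation}

Write $|\alpha|$ for the $\ell^1$ norm, and define
\[
N_j(\nu)=\frac1{c_j}\int|\alpha_j|e^{|\alpha|}\,d|\nu|,\qquad N_j^+(\nu)=\frac1{c_j}\int|\alpha_j|(1+|\alpha|)e^{|\alpha|}\,d|\nu| .
\]
For a path of measures, set
\[
[\nu]=\max_j\max\Big\{\sup_sN_j(\nu_s),\ \int_0^\infty N_j^+(\nu_s)\,ds\Big\}.
\]
Along $s\mapsto e^{-s}\alpha$, the derivative of the integrand of $N_j$ is minus the integrand of $N_j^+$. Therefore
\[
N_j(\cO_s\nu)\le N_j(\nu)\qquad\text{and}\qquad\int_0^\infty N_j^+(\cO_s\nu)\,ds\le N_j(\nu).
\]
Since $N_j(\nu^G)=e$, the first term of Eq.~\eqref{eq:fixed} has seminorm at most $e$. A Duhamel integral with source $\xi_\sigma$ has seminorm at most $\max_j\int_0^\infty N_j(\xi_\sigma)\,d\sigma$.

The triangle inequality gives $N_j(\cB(\nu,\nu'))\le I_j(\nu,\nu')+I_j(\nu',\nu)$, where
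\[
I_j(\nu,\nu')=\frac1{c_j}\int|\alpha_j|e^{|\alpha|}\sum_{i,l}|\alpha_i|\,|\Gamma_{il}|\,c_lN_l(\nu')\,d|\nu|(\alpha)\ \le\ \beta N_j^+(\nu)\max_lN_l(\nu').
\]
Moreover $I_j(\nu^G,\nu')=e\sum_l|\Gamma_{jl}|c_lN_l(\nu')$. Integrating in time, and using $N_l\le N_l^+$ for the last expression,
\[
\int_0^\infty N_j(\cB(\nu_s,\nu'_s))\,ds\le2\beta[\nu][\nu'],\qquad\int_0^\infty N_j(\cB(\nu_s,\nu^G))\,ds\le2e\beta[\nu].
\]
So the right side of Eq.~\eqref{eq:fixed} preserves the ball $[\nu]\le4$, because $e+8\beta(4+e)<4$. On that ball it contracts by the factor $2\beta(8+e)<1/2$.

The total variation of $\cB(\nu,\nu')$ is at most $\beta L\max_jN_j(\nu)\max_lN_l(\nu')$. Hence the Picard iterates also converge in total variation, uniformly on bounded time intervals. Their limit solves Eq.~\eqref{eq:fixed} and has $[\nu]\le4$. Since $\|W\alpha\|\le L|\alpha|$,
\begin{equation}\label{eq:barron}
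\int\|W\alpha\|\,e^{\|W\alpha\|/L}\,d|\nu_s|\le L\sum_jc_jN_j(\nu_s)\le4L^2 .
\end{equation}

The function $h_{\nu_s}$ is real, as every iterate is. It is bounded on bounded time intervals, and all its space derivatives are bounded by Eq.~\eqref{eq:barron}. So it solves Eq.~\eqref{eq:hj} classically. Its exponential is then a bounded solution of the backward Kolmogorov equation, and It\^o's formula identifies it with $\cP_se^G$. Thus $h_s=h_{\nu_s}$.

Eq.~\eqref{eq:barron} now gives (a). It also gives (c) on all of $\RR^d$: differentiate $h_{\nu_s}$, take the real part, and use $w=W\alpha$, $u=w/\|w\|$ and $d\mu=\|w\|\,d|\nu_s|$.

For (b), note that $\|\nabla^2G\|\le\|\sum_jc_jw_jw_j^\top\|$. The right side is the spectral radius of $\Gamma\operatorname{diag}(c)$, which is at most $\beta$. So $\nabla^2U\succeq\frac12I$, and the gradient bound gives $\|\nabla h_s\|\le e^{-s/2}\sup\|\nabla G\|\le L^2e^{-s/2}$. Apply the exponential moment bound to $F=2\ln(\rho_s/p_*)$, whose mean under $p_*$ is nonpositive. This gives $\ln\int\rho_s^2/p_*\le4L^4e^{-s}$.
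\end{proof}

\subsection{Proof of Theorems \ref{thm:nn} and \ref{thm:time}}

\begin{proof}
Take $K\ge2d$ from Proposition~\ref{prop:reg}. For a large universal constant $C_1$, set
\[
\tau=4\ln\frac{2K}\epsilon,\quad\zeta=\frac\epsilon{24\tau},\quad R=\frac{C_1K^2\tau}\zeta,\quad r=2R\tau,\quad\Omega=\frac{C_1R^2\tau}\zeta,\quad m=\Big\lceil\frac{8R^2}\zeta\Big\rceil,\quad\iota=\frac1{\Omega(r+2)} .
\]
Let $\eta=\tau/T$, with $T$ chosen in Step 4. Below, $\Lambda$ denotes quantities bounded by $(2dL/\epsilon)^C$ that do not depend on $T$ or $n$. Every $g\in\cF$ is bounded by $R$, so
\begin{equation}\label{eq:move}
\|X_t(z)-z\|\le R\tau\qquad\text{for all }z\text{ and all }t\le T .
\end{equation}

\emph{Step 1: a deterministic competitor.} Fix $t<T$ and write $v=v_{\eta t}$. Take $\mu$ from Proposition~\ref{prop:reg}(c) with radius $r$. Then $\int(1+\|w\|^2)\,d\mu\le K\sqrt r\le R$. Discard the part of $\mu$ where $\|w\|>\Omega$. In case (i), where $w=\sigma q_j$, also round $\sigma$ and $b$ toward zero to multiples of $\iota$. Call the resulting mixture $\tilde v_t$. It does not depend on the particles.

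On the ball of radius $r$, discarding and rounding each change the field and its divergence by at most $R/\Omega$. If $\|z\|\le R\tau$, then $X_t(z)$ lies in this ball by Eq.~\eqref{eq:move}. There the loss integrands of $\tilde v_t$ and $v$ differ by at most $CR^2\tau/\Omega$.

Both fields and both divergences are bounded by $R$ everywhere. If $\|z\|>R\tau$, both integrands at $X_t(z)$ are therefore at most $CR\|z\|$ in absolute value. This region contributes at most $CR\,\EE\|z\|^4/(R\tau)^3\le Cd^2/R^2$. For large $C_1$ we conclude that, for every choice of earlier steps in $\cF$,
\begin{equation}\label{eq:approx}
L_t(\tilde v_t)\le L_t(v)+\zeta .
\end{equation}

\emph{Step 2: the fitted network does as well.} We show that in both theorems
\begin{equation}\label{eq:fit}
g_t\in\cF\qquad\text{and}\qquad\hat L_t(g_t)\le\hat L_t(\tilde v_t)+2\zeta .
\end{equation}

For Theorem~\ref{thm:nn}, note that $\tilde v_t$ is the mean of a random neuron whose output weight has norm at most $R$. Let $f\in\cF$ be the average of $m$ independent copies. The loss is a linear functional plus half the mean squared norm, so $\EE\hat L_t(f)\le\hat L_t(\tilde v_t)+R^2/(2m)$. Hence $\inf_\cF\hat L_t\le\hat L_t(\tilde v_t)+\zeta$, and Eq.~\eqref{eq:fit} follows.

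For Theorem~\ref{thm:time}, the eigenvalues of $\nabla^2U(x_0^1)$ are the independent variables $1+\phi_j''(q_j^\top x_0^1)$. If $\phi_j$ is bounded, analytic and not constant, then $\phi_j''$ is analytic and not constant. The corresponding eigenvalue has no atoms, so it is almost surely simple, and $q_j$ or $-q_j$ belongs to the computed basis. Thus $\tilde v_t$ lies in the convex hull of the neurons in Algorithm~\ref{alg}.

After $m$ steps, the Frank--Wolfe method has error at most $2C_f/(m+2)$, where $C_f$ is the curvature constant of the convex objective \citep[Theorem 1]{jaggi}. For our quadratic loss, $C_f$ is the squared diameter of the hull in the empirical $L^2$ norm, so $C_f\le4R^2$. The error is at most $\zeta$. The iterate uses at most $m$ neurons and has total output weight at most $R$. This proves Eq.~\eqref{eq:fit}.

\emph{Step 3: reuse of the particles.} The loss integrand of $f$ at $X_t(z)$ is a function of $z$, indexed by $g_0,\dots,g_{t-1}\in\cF$ and $f\in\cF\cup\{\tilde v_t\}$. The index consists of at most $Tm(2d+1)$ real parameters, each bounded by $\Lambda$. By Eq.~\eqref{eq:move}, the function is bounded by $\Lambda(1+\|z\|)$, so it is sub-Gaussian with parameter $\Lambda$.

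Change each parameter by at most $\delta$, staying within $\cF$. Each network and its Jacobian change at $x$ by at most $\Lambda\delta(1+\|x\|)$. Each step is $(1+\eta R\Omega)$-Lipschitz, so $X_t(z)$ changes by at most $\Lambda e^{\tau R\Omega}\delta(1+\|z\|)$. The loss integrand has gradient at most $\Lambda(1+\|x\|)$ in $x$. Its value therefore changes by at most $\Lambda e^{\tau R\Omega}\delta(1+\|z\|)^2$.

With probability $0.995$, the particle average of $(1+\|z\|)^2$ is at most $800d$. Take a net with mesh $\delta=\zeta e^{-\tau R\Omega}/\Lambda$, for a large enough $\Lambda$. The logarithm of its size is at most $T\Lambda$. The sub-Gaussian tail bound and a union bound over the net and over $t$ show the following. If $n\ge n_0:=\lceil T\Lambda\rceil$, then with probability at least $0.99$,
\[
|\hat L_t(f)-L_t(f)|\le\zeta
\]
simultaneously for all $t<T$, all earlier steps in $\cF$, and all $f\in\cF\cup\{\tilde v_t\}$. For $n=\infty$ this is trivial. On this event, Eqs.~\eqref{eq:approx} and~\eqref{eq:fit} give
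\begin{equation}\label{eq:excess}
L_t(g_t)\le L_t(v_{\eta t})+5\zeta .
\end{equation}

\emph{Step 4: the Euler step.} Let $V_s=-\ln\rho_s=U-h_s+\frac d2\ln2\pi$. By Eq.~\eqref{eq:hj},
\[
\nabla V_s=\nabla U+v_s,\qquad\partial_sV_s=\nabla\cdot v_s-v_s^\top\nabla U-\|v_s\|^2 .
\]
Differentiating Eq.~\eqref{eq:hj} and using Proposition~\ref{prop:reg}(a), we see that all second derivatives of $V$ in $(s,x)$ are bounded by $\Lambda(1+\|x\|)^2$.

Suppose $\eta R\Omega\le1/2$. Then the step is a diffeomorphism, and with $s=\eta t$ the left side of Eq.~\eqref{eq:key} equals
\[
\EE_{p_t}\big[V_{s+\eta}(x+\eta g_t)-V_s(x)-\ln\det(I+\eta\nabla g_t)\big].
\]
By Taylor's formula and Eqs.~\eqref{eq:logdet} and~\eqref{eq:move}, this is within $\Lambda\eta^2$ of
\[
\eta\,\EE_{p_t}\big[(g_t-v_s)^\top(\nabla U+v_s)-\nabla\cdot(g_t-v_s)\big].
\]
Since $(g-v)^\top v=\frac12\|g\|^2-\frac12\|v\|^2-\frac12\|g-v\|^2$, this proves Eq.~\eqref{eq:key} with remainder at most $\Lambda\eta^2$.

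Choose $T$ as the least integer for which $\eta R\Omega\le1/2$ and $\Lambda\eta\le\zeta$. Summing Eq.~\eqref{eq:key} and using Eq.~\eqref{eq:excess} gives
\[
\KL(p_t\|\rho_{\eta t})\le6\tau\zeta=\epsilon/4\qquad\text{for all }t\le T .
\]

\emph{Step 5: conclusion.} The Donsker--Varadhan inequality and Proposition~\ref{prop:reg}(b) give
\[
\DKL(t)=\KL(p_t\|\rho_{\eta t})+\EE_{p_t}\ln\frac{\rho_{\eta t}}{p_*}\le2\KL(p_t\|\rho_{\eta t})+\ln\int\frac{\rho_{\eta t}^2}{p_*}\le\frac\epsilon2+Ke^{-\eta t/4}.
\]
At $t=T$ the last term is $\epsilon/2$. All parameters are bounded by $(2dL/\epsilon)^C$. Each Frank--Wolfe step scans $O(d\Omega/\iota^2)$ neurons on $n$ particles, which gives the operation count in Theorem~\ref{thm:time}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gd}}

Warm starts give the algorithm momentum, so the KL divergence need not decrease and $[\mathbf{A_2}]$ is unavailable. We use an energy for the linearized iteration instead.

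\begin{lemma}\label{lem:linear}
Let $A,M\succeq0$ satisfy the stability conditions of Theorem~\ref{thm:gd}, and let $\theta_0=s_0=0$. In round $t<T$, apply $T'$ steps of the form
\[
\theta\leftarrow\theta-\eta'(A\theta+Ms_t+\xi)
\]
to pass from $\theta_t$ to $\theta_{t+1}$, and then set $s_{t+1}=s_t+\eta\theta_{t+1}$. The errors $\xi$ may vary from step to step. If they all have norm at most $\bar\xi$, then every iterate, including the inner ones, has norm at most $17J^3\bar\xi$, where $J=TT'$.
\end{lemma}

\begin{proof}
Let $P=\eta'\sum_{j<T'}(I-\eta'A)^j$ and $N=P^{-1}$. Then $\eta'I\preceq P\preceq\eta'T'I$ and $PA=I-(I-\eta'A)^{T'}\preceq I$. Since $P$ commutes with $A$,
\[
N\succeq A,\qquad N\succeq\frac{I}{\eta'T'}\succeq\eta M,\qquad\|N\|\le\frac1{\eta'} .
\]
One round can be written as
\begin{equation}\label{eq:round}
N(\theta_{t+1}-\theta_t)+A\theta_t+Ms_t=\omega_t,\qquad\|\omega_t\|\le T'\bar\xi .
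\end{equation}
With $s_{-1}=0$, define
\[
\mathcal E_t=\langle\theta_t,(N-A/2)\theta_t\rangle+\eta^{-1}\langle s_t,Ms_{t-1}\rangle .
\]
Since $s_t-s_{t-1}=\eta\theta_t$, we have $\langle s_t,Ms_{t-1}\rangle\ge-\frac14\eta^2\langle\theta_t,M\theta_t\rangle$. Hence $\mathcal E_t\ge\frac14\langle\theta_t,N\theta_t\rangle\ge\|\theta_t\|^2/(4T')$.

Pair Eq.~\eqref{eq:round} with $y_t=\theta_{t+1}+\theta_t=(s_{t+1}-s_{t-1})/\eta$. This gives
\[
\mathcal E_{t+1}-\mathcal E_t=-\tfrac12\langle y_t,Ay_t\rangle+\langle y_t,\omega_t\rangle .
\]
Let $\bar\theta=\max_{t\le T}\|\theta_t\|$. Summing from $\mathcal E_0=0$ yields $\bar\theta^2/(4T')\le2\bar\theta J\bar\xi$, so $\bar\theta\le8J^2\bar\xi$. An inner iterate has norm at most
\[
\bar\theta+\eta'T'\big(\|M\|\eta T\bar\theta+\bar\xi\big)\le(1+T)\bar\theta+J\bar\xi\le17J^3\bar\xi .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
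In this proof $K$ denotes quantities bounded by $(2dB)^C$, and $\hat\EE$ is the average over the initial particles. Let $\Xi(\theta,x)$ be the $\theta$-gradient of the loss at a single point $x$, including the ridge term. Thus $\nabla\hat L_t(\theta)=\hat\EE\,\Xi(\theta,X_t(z))$. Define
\[
\hat b=\hat\EE\,\Xi(0,z),\qquad\hat A=\hat\EE\,\partial_\theta\Xi(0,z),\qquad\hat M=\hat\EE\,\partial_x\Xi(0,z)\Psi(z).
\]

\emph{Step 1: the linearization barely depends on $G$.} The network output vanishes at $\theta=0$, and $\EE_\gamma\cT f=0$ for smooth $f$ of polynomial growth. Fix the frame, and write $f=\Psi\theta$ and $g=\Psi\theta'$. Taking means over the particles,
\begin{align*}
\EE\langle\theta,\hat b\rangle&=\EE_\gamma\nabla G^\top f,\\
\EE\langle\theta,(\hat A-A)\theta'\rangle&=\EE_\gamma\nabla G^\top\partial_\theta^2f_\theta|_{\theta=0}[\theta,\theta'],\\
\EE\langle\theta,(\hat M-M)\theta'\rangle&=\EE_\gamma\big[\nabla G^\top(\nabla f)g+f^\top\nabla^2G\,g\big].
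\end{align*}
The last line uses $-\EE_\gamma[g^\top\nabla\cT f]=\EE_\gamma[\cT g\,\cT f]$.

By Lemma~\ref{lem:decor} and $[\mathbf{A_4}]$, these three forms have norm at most $Ke^{-k/4}$ on average over the frame. The sampling errors of $\hat b$, $\hat A$ and $\hat M$ have mean HS norm at most $K/\sqrt n$. Markov's and Chebyshev's inequalities now show that, with probability at least $1-2\Theta^{-1/2}$,
\[
\|\hat b\|+\|\hat A-A\|+\|\hat M-M\|\le\delta:=K\Theta^{-1/2},\qquad\hat\EE(1+\|z\|)^{12}\le K .
\]
We work on this event.

\emph{Step 2: the nonlinear error.} Let $J=TT'$ and $\varrho=68J^3\delta$. Since $J\le\Theta^{1/40}$, we have $J^9\delta\le K\Theta^{-11/40}$. If the constant in the hypothesis on $\Theta$ is large enough, then $BJ\varrho\le1$.

Suppose all parameter iterates so far have norm at most $\varrho$. Put $s_t=\eta\sum_{j\le t}\theta_j$ and $u_t=X_t(z)-z$. Then $\|s_t\|\le J\varrho$, and $\|u_t\|\le BJ\varrho\le1$ for every $z$. Expanding each step to first order around $(0,z)$ gives
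\[
\|u_t-\Psi(z)s_t\|\le KJ^3\varrho^2(1+\|z\|)^4 .
\]
By $[\mathbf{A_4}]$ and Eq.~\eqref{eq:Gbounds}, the first and second derivatives of $\Xi$ are at most $K(1+\|z\|)^8$ on the set $\|\theta\|\le1$, $\|x-z\|\le1$. Expanding $\Xi$ around $(0,z)$, we obtain at the current iterate
\[
\nabla\hat L_t(\theta)=A\theta+Ms_t+\xi,\qquad\|\xi\|\le3\delta+KJ^3\varrho^2\le\big(3+68^2KJ^9\delta\big)\delta\le4\delta .
\]
The last inequality again holds when the constant in the hypothesis is large enough.

\emph{Step 3: induction.} Apply Lemma~\ref{lem:linear}, with all later errors set to zero. The next iterate has norm at most $17J^3\cdot4\delta=\varrho$. So the bound $\varrho$ holds throughout the run, and
\[
\sup_z\|X_T(z)-z\|\le BJ\varrho\le K\Theta^{-2/5}\le\Theta^{-1/4}/d .
\]
Since $\|\nabla G\|\le d$, Eq.~\eqref{eq:split} gives $\DKL(T)\ge\DKL(0)-\Theta^{-1/4}$.
\end{proof}

\end{document}
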